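# How to Find the Same Flat Minimum Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Jadbabaie and Sra showed that random perturbations find an $(\epsilon,\sqrt\epsilon)$-flat minimum with a number of gradient queries that does not depend on the dimension $d$. We ask whether this guarantee can be strengthened so that the minimum is determined by the loss rather than by the random seed. It cannot, even with exact gradients. Among algorithms with dimension-free query complexity, the best worst-case probability that two independent runs return flat minima within distance $r$ of each other is $\Theta(\sqrt\epsilon\max\{r,\sqrt\epsilon\})$. Exceeding this order takes $\Omega(\sqrt d)$ queries, and any fixed probability above $1/2$ takes $\Theta(d)$ queries, as many as computing the whole Hessian. These bounds cover every algorithm whose query points have finite precision, however high. For unrestricted real queries, agreement above $1/2$ takes $\Omega(d^{1/3})$ queries.

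## 1 Introduction

When a loss $f:\mathbb R^d\to\mathbb R$ has a continuum of minima, an optimizer has to choose among them. Ahn, Jadbabaie and Sra (2024), henceforth AJS, formalized one such choice: a minimum is flat if it is a stationary point of the trace of the Hessian along the set of minima. They proved that $O(\epsilon^{-3})$ gradients at randomly perturbed points suffice to find an approximate flat minimum, and they asked for lower bounds. This paper

- (i) measures how much the resulting minimum depends on the seed, and
- (ii) determines how small that dependence can be at dimension-free cost.

### 1.1 Why the Same Minimum?

Work on implicit bias describes noisy optimizers by a deterministic flow along the minima (Li et al., 2022; Wen et al., 2023). This suggests that randomness is only a computational device, and that the minimum selected is a property of the loss. If so, larger batches or a vote over many seeds should make independent runs agree.

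For the task of reaching *some* minimum there is no difficulty, because gradient descent is both deterministic and dimension-free. For flat minima we show that reproducibility and dimension-free cost are incompatible. Batching and voting are themselves query algorithms, so the lower bounds apply to them too.

### 1.2 Overview of the Main Results

The *agreement* of an algorithm is the worst-case probability that two independent runs return flat minima within distance $r$ of each other. Put
$$p^\star=\sqrt\epsilon\,\max\{r,\sqrt\epsilon\}.$$

- In Section 3 we show that agreement above $1/2$ costs $\Omega(d)$ queries. This holds even when the minima form a known line and the trace along it is a sine wave.
- In Section 4 we show that the best agreement at dimension-free cost has order $p^\star$. This is $\Theta(\epsilon)$ for $r=\epsilon$ and $\Theta(\sqrt\epsilon)$ for $r=1$.

| Agreement | Queries | Source |
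|---|---|---|
| Not required | $O(\epsilon^{-3})$ | AJS |
| $\Omega(p^\star)$ | $e^{O(1/\epsilon)}$, independent of $d$ | Theorem 4 |
| $p\ge Cp^\star$ | $\Omega(\sqrt{pd})$ | Theorem 3 |
| $1/2+\delta$ | $\Theta(d)$ for fixed $\epsilon,\delta$ | Theorems 1 and 4 |
| $1/2+\delta$, real queries | $\Omega(\delta^2d^{1/3})$ | Theorem 2 |

*Table 1: The cost of agreement. The three middle rows concern finite-precision queries.*

## 2 Formulating Reproducible Flat Minima

### 2.1 Losses and Flat Minima

Let $\mathcal X^\star$ be the set of local minima, and let $\Phi(u)$ be the limit of the gradient flow started at $u$. Write
$$\overline{\rm tr}=\tfrac1d\operatorname{tr}\nabla^2f,\qquad G=\nabla(\overline{\rm tr}\circ\Phi).$$
Norms of matrices and tensors are operator norms.

**Definition 1 (AJS).** A point $u$ is an $(\epsilon,\sqrt\epsilon)$-flat minimum, or simply *flat*, if $\|u-\Phi(u)\|\le\epsilon$ and $\|G(\Phi(u))\|\le\sqrt\epsilon$.

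We use the setting of AJS, with one number $M$ bounding the constants in their analysis. The algorithm is given a minimum to start from.

**Assumption 1.** The gradient of $f$ is $M$-Lipschitz and $0\in\mathcal X^\star$. On the open $1/M$-neighborhood $U$ of $\mathcal X^\star$:

- (a) $f$ is $C^4$, with $\|\nabla^3f\|,\|\nabla^4f\|\le M$.
- (b) The gradient flow stays in $U$ and converges to a point of $\mathcal X^\star$. The map $\Phi$ is $C^2$, with $\|\partial\Phi\|,\|\partial^2\Phi\|\le M$.
- (c) $f(u)-f(\Phi(u))\le\frac M2\|\nabla f(u)\|^2$.

Throughout, $d\ge2$, $M\ge M_0$, $\epsilon\le c$ and $\epsilon\le r\le c/\sqrt\epsilon$, where $M_0\ge1$ and $c>0$ are absolute constants. Implied constants are absolute in the lower bounds and depend only on $M$ in the upper bound.

### 2.2 Algorithms and Agreement

A query at $u$ returns the exact pair $(f(u),\nabla f(u))$. A *$Q$-query algorithm* is a measurable, adaptive, randomized procedure that makes at most $Q$ queries and returns a point of $\mathbb R^d$. Its computation is unrestricted.

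An algorithm has *finite precision* if one finite set contains all its query points, over all losses and seeds. This set may depend on $d,\epsilon,r,M$, and its size enters none of our bounds. Every floating-point implementation qualifies.

**Definition 2 (Agreement).** Let $\hat u,\hat u'$ be the outputs of two independent runs on the same loss. The agreement of the algorithm is
$$\inf_f\ \Pr\big[\hat u\text{ and }\hat u'\text{ are flat, and }\|\hat u-\hat u'\|\le r\big],$$
where $f$ ranges over the losses satisfying Assumption 1.

**Remark 1 (Why not fix the seed?).** Recording a seed lets one repeat a run, but the answer still depends on the seed. Building one seed into the algorithm makes it deterministic. If it is then correct on every loss, its agreement is $1$ and our lower bounds apply.

## 3 Reproducible Escape Takes Linearly Many Queries

### 3.1 Main Result

**Theorem 1.** Let $\delta\in(0,1/2]$. Every finite-precision $Q$-query algorithm with agreement at least $1/2+\delta$ satisfies
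$$Q\ge\tfrac27\,\delta\,(d-1).$$

For fixed $\epsilon$ and $\delta$, Theorem 4 matches this with a deterministic algorithm. So once the answer must be reproducible, random perturbations do not improve the dependence on $d$.

**Is finite precision the cause?** Polynomial dependence on the dimension persists without it.

**Theorem 2.** Every $Q$-query algorithm with agreement at least $1/2+\delta$ satisfies $Q=\Omega(\delta^2d^{1/3})$.

### 3.2 Proof Sketch of Theorem 1

The full proof is in Appendix B.

1. Let the trace along a line of minima be a sine wave of unknown phase. The algorithm must favor one of its critical points.
2. A tiny bump in the loss changes the answer at one query point and at no other. If that point is rarely queried, the favorite does not change.
3. Take an instance that maximizes the position of the favorite, minus a quadratic penalty on the bumps. Unless $\Omega(d)$ points are queried often, some rank-one changes of the Hessian advance the phase and are invisible at all such points. Bumps cancel these changes at the other query points. The gain is of first order and the penalty of second order, which contradicts maximality.

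## 4 The Best Agreement at Dimension-Free Cost

### 4.1 Main Result

**Theorem 3.** Every finite-precision $Q$-query algorithm has agreement at most
$$O(p^\star)+\frac{2Q^2}{d-1}.$$

The first term is attained by Algorithm 1, which follows gradient descent on $\overline{\rm tr}\circ\Phi$ to high accuracy. It uses an Euler discretization $\widehat\Phi$ of the gradient flow, which approximates $\Phi$ on $U$ to within $\xi^2$.

> **Algorithm 1: Perturbed Path Tracking**
>
> *Input:* step size $\eta$, accuracy $\xi$, batch size $m$, horizon $T$.
>
> Set $u_0=0$. For $t=0,\dots,T$:
>
> 1. Let $v_t$ be the average, over $m$ independent uniform indices $i\in[d]$, of $\xi^{-2}[\nabla f(u_t+\xi e_i)+\nabla f(u_t-\xi e_i)-2\nabla f(u_t)]$.
> 2. Set $\widehat G_t=(\widehat\Phi(u_t+\xi v_t)-u_t)/\xi$.
> 3. If $\|\widehat G_t\|\le\sqrt\epsilon/2$ or $t=T$, return $u_t$.
> 4. Set $u_{t+1}=\widehat\Phi(u_t-\eta\widehat G_t)$.

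**Theorem 4.** For suitable parameters, a finite-precision implementation of Algorithm 1 makes $e^{O(1/\epsilon)}$ queries, returns a flat point with probability at least $0.99$, and has agreement $\Omega(p^\star)$. If Step 1 uses all $d$ indices, the algorithm is deterministic, has agreement $1$, and makes $O(d/\epsilon)+e^{O(1/\epsilon)}$ queries.

Algorithm 1 is not meant to be practical. It shows that the threshold $p^\star$ in Theorem 3 is the right one.

### 4.2 Proof Sketch of Theorem 3

The full proof is in Appendix D. Divide one period of the line of minima into about $1/p^\star$ cells. We want a loss with two properties:

1. The trace has a nonzero slope in every cell that the algorithm often returns.
2. The informative part of the Hessian annihilates every direction that the algorithm often queries.

Both properties refer to the algorithm's behavior on that same loss, and this behavior can be discontinuous in the loss. Independent random bumps make it continuous on average, so Kakutani's theorem supplies a fixed point. At the fixed point, all the randomness of the loss sits at rarely queried points. Two runs are therefore nearly independent, and their correct answers are spread over many cells.

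## 5 Related Work and Future Work

The problem, and the estimation of $\nabla\overline{\rm tr}$ from perturbed gradients, come from AJS. Zhang et al. (2025) treat convex losses with function values. Neither paper considers agreement between runs. Dimension-dependent lower bounds for *deterministic* methods are known for escaping saddles (Dragomir et al., 2026, Section 9.2) and for zeroth-order optimization (Peng et al., 2026). Such arguments do not cover our algorithms, whose queries may be fully random. Ahn et al. (2022) study reproducibility in optimization with inexact oracles or initialization. We know of no earlier lower bound for reproducible optimization with exact gradients.

Agreement above $1/2$ is an approximate form of pseudo-determinism (Gat and Goldwasser, 2011). Goldreich, Goldwasser and Ron (2013) proved a linear pseudo-deterministic lower bound for estimating the weight of a bit string, and Theorem 1 adapts the sensitivity idea behind that result. The new difficulty is that one gradient query sees all coordinates at once. Linear space bounds for pseudo-deterministic streaming appeared recently (arXiv:2612.17953), by way of one-way communication.

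Topological bounds on agreement are known for learning from samples (Chase, Moran and Yehudayoff, 2023; Dixon et al., 2023). There the output law is automatically continuous in the instance. Here it need not be, and indeed the obstruction disappears at $O(d)$ queries. Theorem 3 combines a fixed point with the idea of heavy queries (Impagliazzo and Rudich, 1989) and a two-run coupling in the style of Benjamini, Schramm and Wilson (2005).

We leave three questions open. Can agreement $\Omega(p^\star)$ be reached with $\mathrm{poly}(1/\epsilon)$ queries? Can Theorems 2 and 3 be made linear in $d$? What is the right dependence on $\epsilon$ in Theorem 1?

# Appendix

## A Preliminaries

Write $\gamma=\sqrt\epsilon$ and $n=d-1$. In the lower bounds, a point is $u=(x,y)\in\mathbb R\times\mathbb R^n$. The *axis* is the line $\{y=0\}$, and $x$ is the *position* of $u$.

Let $c_0$ be a small absolute constant, fixed in Appendix F, and put $\Lambda=c_0/\gamma$. We take $c\le c_0/120$, so that
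$$\gamma\le\Lambda/120,\qquad r\le\Lambda/120.$$

Call a map $B$ from $\mathbb R$ to symmetric $n\times n$ matrices *admissible* if it is $\Lambda$-periodic, $24\gamma$-Lipschitz, and bounded in norm by $24c_0$. Fix an even smooth probability density $\psi$ supported in $[-1,1]$. Fix also a smooth cutoff $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
$$\mathcal B(x,\rho)=\int B(x+\rho s)\psi(s)\,ds,\qquad g_B(x,y)=\tfrac12\chi(\|y\|^2)\;y^\top\mathcal B\big(x,\sqrt{\gamma^2+\|y\|^2}\big)\,y .$$

For a point $e=(x_e,y_e)$, put $a_e(B)=(g_B(e),\nabla g_B(e))\in\mathbb R^{d+1}$. This is linear in $B$, and
$$B(x)y_e=0\ \text{ for all }x\quad\Longrightarrow\quad a_e(B)=0.\tag{1}$$

### A.1 Auxiliary Lemmas

Both lemmas are proved in Appendix F.

**Lemma 1.** Under Assumption 1:

- (a) For $w\in\mathcal X^\star$, the matrix $\partial\Phi(w)$ is the orthogonal projection onto $\ker\nabla^2f(w)$. Hence $G(w)=\partial\Phi(w)\nabla\overline{\rm tr}(w)$.
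- (b) For $u\in U$ and $\xi\le1/2$, one can compute $\Phi(u)$ to within $\xi^2$ with $\xi^{-O(1)}$ deterministic queries.

**Lemma 2.** Let $E$ be a finite set of points off the axis. There is $\tau>0$ with the following property. Let $B$ be admissible, and let $z=(z_e)_{e\in E}$ satisfy $\|z_e-a_e(B)\|\le\tau$ for all $e$. Then there is a loss $f_{B,z}=\frac12\|y\|^2+g$ such that:

- (a) It satisfies Assumption 1, its set of minima is the axis, and it vanishes there.
- (b) $(g(e),\nabla g(e))=z_e$ for every $e\in E$. If $E$ is empty, then $g=g_B$.
- (c) No point at position $x$ is flat if $\operatorname{tr}B'\ge3\gamma n$ almost everywhere on $[x-2\gamma,x+2\gamma]$. The same holds if $\operatorname{tr}B'\le-3\gamma n$ almost everywhere on that interval.

For a finite-precision algorithm, we take $E$ to be the set of its possible query points off the axis, and call $z$ a *table*. Queries on the axis always return zero. Therefore the behavior of the algorithm on $f_{B,z}$ depends only on $z$ and the seed.

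## B Proof of Theorem 1

**The instances.** Let $\omega=2\pi/\Lambda$. Let $\mathcal K$ be the compact set of pairs $A=(A_1,A_2)$ of symmetric matrices with $\|A_1\|,\|A_2\|\le1$ and
$$(\operatorname{tr}A_1,\operatorname{tr}A_2)=\tfrac n2(\cos\varphi,\sin\varphi)\quad\text{for some phase }\varphi .$$
The map
$$B_A(x)=\frac{12\gamma}{\omega}\,(A_1\sin\omega x-A_2\cos\omega x)$$
is admissible, and $\operatorname{tr}B_A'(x)=6\gamma n\cos(\omega x-\varphi)$. Call the zeros of this function *centers*. They are spaced $\Lambda/2$ apart. By Lemma 2(c), every flat point has its position within $\Lambda/12+2\gamma\le\Lambda/10$ of a center.

Write $a_e(A)=a_e(B_A)$. Choose $K\ge1$ such that $\|a_e(A)-a_e(\tilde A)\|\le K\max_i\|A_i-\tilde A_i\|$ for all $e\in E$. Choose $\lambda\in(0,1/4]$ so small that
$$2K\lambda\le\tau,\qquad 4|E|K^2\lambda^2<\frac{2\lambda}{n\omega}.\tag{2}$$
Fix a lattice in $\mathbb R^{d+1}$ with covering radius at most $K\lambda$. Call $(A,z)$ *feasible* if $A\in\mathcal K$ and each $z_e$ is a lattice point within $\tau$ of $a_e(A)$. Feasible pairs exist, and only finitely many tables occur in them.

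**The favorite center.** Fix a feasible pair. Let $q_k$ be the probability that the output on $f_{B_A,z}$ has its position within $\Lambda/10$ of the $k$th center. These intervals are more than $r$ apart, so
$$\tfrac12+\delta\le\sum_kq_k^2\le\max_kq_k .$$
Hence exactly one center $s(A,z)$ has $q_k\ge1/2+\delta$.

The smallest median of the output position depends only on $z$, and it lies within $\Lambda/10$ of $s(A,z)$. So $s(A,z)$ is the center nearest to that median. In particular, it is continuous in $A$ when $z$ is fixed. It follows that
$$\Psi(A,z)=s(A,z)-\sum_{e\in E}\|z_e-a_e(A)\|^2$$
attains its maximum over feasible pairs. Fix a maximizer $(A,z)$.

**Rarely queried points carry small bumps.** Call $e$ *heavy* if the algorithm queries it with probability at least $2\delta$ on the table $z$, and *light* otherwise.

Let $e$ be light, and replace $z_e$ by a lattice point nearest to $a_e(A)$. The new pair is feasible. The output law changes by less than $2\delta$ in total variation, so the old favorite keeps probability greater than $1/2-\delta$. No other center can then have probability $1/2+\delta$, so $s$ is unchanged. Maximality gives
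$$\|z_e-a_e(A)\|\le K\lambda\quad\text{for every light }e.\tag{3}$$

**There are many heavy points.** Suppose that there are fewer than $n/7$.

If $A_i$ has $k$ eigenvalues that are at most $3/4$, then $n/2\ge\operatorname{tr}A_i\ge\frac34(n-k)-k$, so $k\ge n/7$. The span of the corresponding eigenvectors therefore contains a unit vector $v$ orthogonal to $y_e$ for every heavy $e$. For $0\le t\le1/4$ we have $\|A_i+tvv^\top\|\le1$. Thus we can raise $\operatorname{tr}A_i$ by $t$ without changing $A_iy_e$ at any heavy point. By symmetry, we can also lower it by $t$.

Advancing the phase by $2\lambda/n$ changes each trace by at most $\lambda$. So there is $\tilde A\in\mathcal K$ with phase $\varphi+2\lambda/n$, such that $\|\tilde A_i-A_i\|\le\lambda$ and $(\tilde A_i-A_i)y_e=0$ for all heavy $e$.

Keep the table $z$ and consider the residuals $z_e-a_e(\tilde A)$. At heavy points they are unchanged, by (1). At light points they have norm at most $2K\lambda\le\tau$, by (3). So $(\tilde A,z)$ is feasible.

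Every center moves to the right by $2\lambda/(n\omega)<\Lambda/12$, while the median does not move. The shifted favorite is within $\Lambda/10+\Lambda/12<\Lambda/4$ of the median, so it is still the nearest center. By (2),
$$\Psi(\tilde A,z)-\Psi(A,z)\ge\frac{2\lambda}{n\omega}-4|E|K^2\lambda^2>0,$$
a contradiction.

There are thus at least $n/7$ heavy points, and each is queried with probability at least $2\delta$. Hence $Q\ge2\delta n/7$. ∎

## C Proof of Theorem 2

**Reduction to matrix-vector queries.** Let $I_0=[0,\Lambda/4]+\Lambda\mathbb Z$ and $I_1=I_0+\Lambda/2$. Let $h_i$ be the continuous periodic function with $h_i(0)=0$, slope $-3$ on $I_i$, and slope $1$ elsewhere. For $0\preceq A\preceq I$, apply Lemma 2 with $E=\emptyset$ to the admissible map
$$B(x)=4\gamma\,[\,h_0(x)(I-A)+h_1(x)A\,].$$
The answer to a query at $(x,y)$ is determined by $Ay$.

Put $\bar a=\operatorname{tr}A/n$. Then $\operatorname{tr}B'/(4\gamma n)$ equals $4\bar a-3$ on $I_0$, equals $1-4\bar a$ on $I_1$, and equals $1$ elsewhere. Let $R_i$ be the closed $2\gamma$-neighborhood of $I_i$. By Lemma 2(c), flat points have positions in $R_0\cup R_1$. They lie in $R_0$ if $\bar a\le1/16$, and in $R_1$ if $\bar a\ge15/16$.

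The sets $R_0$ and $R_1$ are more than $r$ apart. As in Appendix B, there is a unique bit $\phi(A)$ such that the output position lies in $R_{\phi(A)}$ with probability at least $1/2+\delta$. Moreover,
$$\phi(A)=0\ \text{ if }\bar a\le\tfrac1{16},\qquad\phi(A)=1\ \text{ if }\bar a\ge\tfrac{15}{16}.\tag{4}$$
In particular $Q\ge1$. A majority vote gives a test that computes $\phi$ with error at most $0.01$, using $m=O(Q/\delta^2)$ matrix-vector products. On matrices outside the range $0\preceq A\preceq I$, we cut the test off after $m$ products.

**Gaussian facts.** Let $W$ be a symmetric Gaussian matrix whose entries on and above the diagonal are independent and centered. Their variance is $2/n$ on the diagonal and $1/n$ off it. We use two standard facts.

- The *bad* event $\|W\|>3$ has probability at most $2e^{-n/4}$ (Davidson and Szarek, 2001).
- Given the answers to adaptive queries spanning a subspace $Y$, the compression of $W$ to $Y^\perp$ is again such a matrix, with the same entry variances. This follows from rotation invariance; see Simchowitz et al. (2018).

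Set $\sigma=1/300$, $T=\lceil1200\sqrt{mn}\rceil$, $\Delta=0.98/T$ and $\theta_t=0.99-t\Delta$. Suppose for contradiction that $Tm\le n/100$. Then
$$\beta_t:=2\cdot10^te^{-n/4}\le0.01\quad\text{for all }t\le T.$$

**Lowering the trace while keeping the answer.** For $t=0,\dots,T$, we construct a subspace $Y_t$ of dimension at most $tm$, a value for $W|_{Y_t}$, and a symmetric matrix $D_t$. The matrix satisfies $0.01I\preceq D_t\preceq0.99I$ and acts as $\theta_tI$ on $Y_t^\perp$. Given the chosen value of $W|_{Y_t}$, we require
$$\Pr[\text{bad}]\le\beta_t,\qquad\Pr[\text{not bad, and }\phi(D_t+\sigma W)=1]\ge0.9.\tag{5}$$
Outside the bad event we have $0\preceq D_t+\sigma W\preceq I$, so $\phi$ is defined. For $t=0$, take $Y_0=\{0\}$ and use (4).

Given stage $t$, let $D_{t+1}=D_t-\Delta\Pi$, where $\Pi$ is the projection onto $Y_t^\perp$. We compare the test on $D_t+\sigma W$ with the test on $D_{t+1}+\sigma W$. The two matrices have the same known restriction to $Y_t$, so we may take the queries to be orthonormal vectors in $Y_t^\perp$.

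For each query $y$, the only new coordinate whose conditional law differs between the two cases is $\langle y,Ay\rangle$. It is Gaussian with variance $2\sigma^2/n$, and its mean shifts by $\Delta$. The transcripts, including the seed, therefore have relative entropy at most $mn\Delta^2/(4\sigma^2)\le1/64$. By Pinsker's inequality, their total variation distance is at most $0.1$.

The test outputs $1$ on $D_t+\sigma W$ with probability at least $0.89$. So it outputs $1$ on $D_{t+1}+\sigma W$ with probability at least $0.79$. For the latter matrix, let $\mathcal E$ be the event that $W$ is bad or $\phi=0$. Then $\Pr[\text{output }1\text{ and }\mathcal E]\le0.02$. Markov's inequality gives two bounds:

- Transcripts with output $1$ and $\Pr[\mathcal E\mid\text{transcript}]>0.1$ have probability at most $0.2$.
- Transcripts with $\Pr[\text{bad}\mid\text{transcript}]>10\beta_t$ have probability at most $0.1$.

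Some transcript with output $1$ is of neither kind. Condition on it, and add its queries to $Y_t$ to obtain $Y_{t+1}$. This gives (5) at stage $t+1$.

**Conclusion.** At stage $T$, outside the bad event,
$$\bar a\le\theta_T+\frac{\dim Y_T}{n}+3\sigma\le0.03.$$
So $\phi=0$ by (4), contradicting (5). Hence $Tm>n/100$, which gives $m=\Omega(n^{1/3})$ and $Q=\Omega(\delta^2d^{1/3})$. ∎

## D Proof of Theorem 3

**The instances.** Divide $\mathbb R/\Lambda\mathbb Z$ into $L=\lfloor\Lambda/\max\{r,2\gamma\}\rfloor$ equal half-open cells, indexed cyclically. Note that $1/L=O(p^\star)$. Let
$$\Theta=\Big\{\theta\in[-1,1]^L:\sum_j\theta_j=0\Big\},\qquad\mathcal P=\{P:0\preceq P\preceq I,\ \operatorname{tr}P\ge n/2\}.$$
Let $h_\theta$ be the continuous periodic function with $h_\theta(0)=0$ and slope $\theta_j$ on cell $j$. For $(\theta,P)\in\Theta\times\mathcal P$, the map $B=6\gamma h_\theta P$ is admissible.

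**Random tables.** Put $\kappa=\tau/\sqrt{d+1}$. Form a table $Z$ by rounding all coordinates of all $a_e(B)$ independently. A number $a$ is rounded to $\kappa k$, for $k\in\mathbb Z$, with probability $(1-|a/\kappa-k|)_+$.

Lemma 2 applies to every outcome. Only finitely many tables can occur as $(\theta,P)$ varies, and the probability of each is continuous in $(\theta,P)$. If $a_e(B)=0$, then $Z_e=0$ surely.

Run the algorithm on $Z$. Let $q_j(\theta,P)$ be the probability that the output position lies in cell $j$. Let $\mu_e(\theta,P)$ be the probability that $e$ is queried. Both are taken over the table and the seed, so both are continuous in $(\theta,P)$. They satisfy $\sum_jq_j=1$ and $\sum_e\mu_e\le Q$.

**A fixed point.** Call a cell *popular* if $q_j>6/L$, and call a point *heavy* if $\mu_e>2Q/n$. Let $\Gamma(\theta,P)$ be the set of all $(\theta',P')\in\Theta\times\mathcal P$ such that
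$$\theta'_{j-1}=\theta'_j=\theta'_{j+1}=1\ \text{ for all popular }j,\qquad P'y_e=0\ \text{ for all heavy }e.\tag{6}$$

We use Kakutani's theorem (1941): a set-valued map from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its values are nonempty and convex and its graph is closed.

- *The values are convex,* because the constraints in (6) are linear.
- *The values are nonempty.* Fewer than $L/6$ cells are popular, so (6) fixes $k<L/2$ coordinates of $\theta'$. Set the others to $-k/(L-k)$. At most $n/2$ points are heavy, so we may take $P'$ to be the projection onto the orthogonal complement of their vectors $y_e$.
- *The graph is closed.* Popular cells and heavy points are defined by strict inequalities between continuous functions. So every constraint present at a limit is eventually present along any sequence converging to it.

Fix $(\theta,P)\in\Gamma(\theta,P)$. It has two consequences.

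1. We have $\operatorname{tr}B'\ge3\gamma n$ on each popular cell and its two neighbors. By Lemma 2(c), no point in a popular cell is flat for $f_{B,Z}$, whatever the outcome $Z$.
2. By (1), $Z_e=0$ surely at every heavy point.

**Two runs are nearly independent.** Take independent tables $Z,Z'$ and two independent seeds. Run the first seed on $Z$ and the second on $Z'$. Let $\mathcal C$ be the event that both output positions lie in unpopular cells, and that these cells are equal or adjacent. By independence, $\Pr[\mathcal C]\le18/L$.

Let $Z''$ agree with $Z$ at the points queried by the first run, and with $Z'$ elsewhere. The entries of a table are independent, so those not read by the first run keep their original law given its transcript. Thus $Z''$ has the law of $Z$ and is independent of both seeds.

Now run both seeds on $Z''$. The first run is unchanged. The second is unchanged unless, on $Z'$, it queried a non-heavy point that the first run also queried. The probability of this is at most
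$$\sum_{e\text{ not heavy}}\mu_e^2\le\frac{2Q}{n}\sum_e\mu_e\le\frac{2Q^2}{n}.$$

If both outputs on $Z''$ are flat for $f_{B,Z''}$ and within distance $r$, then their cells are unpopular and equal or adjacent. This therefore happens with probability at most $18/L+2Q^2/n$. Some outcome of $Z''$ achieves the same bound over the seeds alone, and it defines the required loss. ∎

## E Proof of Theorem 4

**The ideal path.** Let $F=\overline{\rm tr}\circ\Phi$. On $U$ we have $0\le F\le M$, $\|G\|\le M^2$ and $\|\nabla^2F\|\le2M^3$. Put $\eta=1/(2M^3)$ and define
$$w_0=0,\qquad w_{t+1}=\Phi(w_t-\eta G(w_t)).$$
The gradient step has length at most $1/(2M)$, so it stays in $U$. Since $F\circ\Phi=F$,
$$F(w_{t+1})\le F(w_t)-\tfrac\eta2\|G(w_t)\|^2,\qquad\text{and so}\qquad\sum_t\|G(w_t)\|^2\le4M^4 .$$
Let $t^\star$ be the first index with $\|G(w_t)\|\le\gamma/4$. Then $t^\star\le T:=\lceil64M^4/\epsilon\rceil$, and
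$$\sum_{t<t^\star}\|w_{t+1}-w_t\|\le M\eta\sum_{t<t^\star}\|G(w_t)\|\le\frac{8M^2}{\gamma}.$$
Group $w_0,\dots,w_{t^\star}$ by cumulative path length, in intervals of length $r/2$. Each group has diameter at most $r/2$. The number of nonempty groups is
$$N\le\min\Big\{T+1,\ 1+\frac{16M^2}{\gamma r}\Big\}=O(1/p^\star).$$

**Tracking the path.** Let $C$ be large in terms of $M$. Set $\xi=\epsilon C^{-T-2}$ and $m=\lceil100(T+1)/\xi^2\rceil$. We show by induction that, unless a sample fails, there are points $w_t'\in\mathcal X^\star$ with
$$\|u_t-w_t'\|\le\xi^2,\qquad\|w_t'-w_t\|\le C^t\xi.\tag{7}$$
This holds for $t=0$. All expansions below take place in the ball of radius $1/M$ about $w_t$, which lies in $U$.

Each second difference in Step 1 equals $\nabla^3f(u_t)[e_i,e_i]+O(\xi)$. The leading term has norm at most $M$ and mean $\nabla\overline{\rm tr}(u_t)$. By Chebyshev's inequality, $v_t=\nabla\overline{\rm tr}(w_t')+O(\xi)$, except with probability $1/(100(T+1))$. We call that exception a failed sample.

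Expanding $\Phi$ at $w_t'$ and using Lemma 1(a) gives
$$\Phi(u_t+\xi v_t)=w_t'+\xi G(w_t')+O(\xi^2).$$
Hence $\widehat G_t=G(w_t')+O(\xi)$. Put $w_{t+1}'=\Phi(u_t-\eta\widehat G_t)$. The Lipschitz bounds on $\Phi$ and $G$ give $\|w_{t+1}'-w_{t+1}\|=O(\|w_t'-w_t\|+\xi)$. This proves (7) for large $C$.

**The output.** With probability at least $0.99$, no sample fails. Then (7) and the choice of $\xi$ give, at every executed step,
$$\|u_t-w_t\|\le\epsilon/4,\qquad\|u_t-\Phi(u_t)\|\le\epsilon,$$
and both $\widehat G_t$ and $G(\Phi(u_t))$ lie within $\gamma/4$ of $G(w_t)$. So the gradient test in Step 3 succeeds at some $t\le t^\star$, and the output is flat.

Two such runs that stop in the same group have outputs within distance $r$. By the Cauchy–Schwarz inequality, the agreement is at least $0.99^2/N=\Omega(p^\star)$.

**Cost and precision.** By Lemma 1(b), the algorithm makes $(T+1)(O(m)+\xi^{-O(1)})=e^{O(1/\epsilon)}$ queries. If Step 1 uses all $d$ indices, then no sample fails and $m$ is replaced by $d$.

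When no sample fails, all queries lie in a ball whose radius depends only on $M$ and $\epsilon$. Replace each query by its nearest point in a finite $\zeta$-net of that ball. This changes each gradient by at most $M\zeta$. For small enough $\zeta$, the change is absorbed in the errors above. ∎

## F Proofs of the Auxiliary Lemmas

### F.1 Proof of Lemma 1

We use two facts from AJS (Lemmas 5 and 6). On $U$,
$$\|u-\Phi(u)\|\le\sqrt{2M(f(u)-f(\Phi(u)))}\le M\|\nabla f(u)\|,\qquad\partial\Phi(u)\nabla f(u)=0 .$$

(a) This is known (Li et al., 2022), and the proof is short. Differentiating the identity at $w$ gives $\partial\Phi(w)\nabla^2f(w)=0$. If $v\in\ker\nabla^2f(w)$, then $\nabla f(w+sv)=O(s^2)$. The inequality gives $\Phi(w+sv)=w+sv+O(s^2)$, so $\partial\Phi(w)v=v$.

(b) On $U$ we have $\|\nabla f\|\le1$. By Assumption 1(c), the excess loss decays along the flow at rate $2/M$. Hence $\|u(t)-\Phi(u)\|\le Me^{-t/M}$. Euler's method with step $s$ has error $O(se^{Mt})$ at time $t$. Take $t=O(\log(1/\xi))$ and $s=\xi^{O(1)}$. ∎

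### F.2 Proof of Lemma 2

**Derivative bounds.** Write $\mathcal B(x,\rho)=\int B(s)\rho^{-1}\psi((s-x)/\rho)\,ds$. A derivative of order $k\ge1$ of this kernel in $(x,\rho)$ has integral zero, has $L^1$ norm $O(\rho^{-k})$, and is supported in $|s-x|\le\rho$. Since $B$ is $24\gamma$-Lipschitz, the corresponding derivative of $\mathcal B$ has norm $O(\gamma\rho^{1-k})$.

The function $\rho(y)=\sqrt{\gamma^2+\|y\|^2}$ has $k$th derivative $O(\rho^{1-k})$. By the chain rule, $\mathcal B(x,\rho(y))$ also has $k$th derivative $O(\gamma\rho^{1-k})$. On the support of the cutoff, $\|y\|\le\rho\le2$. Leibniz's rule now gives
$$\|\nabla^jg_B\|=O(c_0+\gamma\rho^{3-j}),\qquad j=2,3,4,$$
with absolute constants. Choose $c_0$ and $c$ so small that $\|\nabla^2g_B\|\le1/20$. Since $\rho\ge\gamma$, the third and fourth derivatives are $O(1)$.

**Bumps.** Choose smooth functions $b_e$ with disjoint compact supports that miss the axis, such that $b_e=1$ near $e$. Write $z_e-a_e(B)=(\alpha_e,v_e)\in\mathbb R\times\mathbb R^d$, and set
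$$g(u)=g_B(u)+\sum_{e\in E}b_e(u)\big(\alpha_e+\langle v_e,u-e\rangle\big).$$
Take $\tau$ so small that the sum has all derivatives up to order four bounded by $1/20$. Part (b) holds by construction.

**Part (a).** Both $g$ and $\nabla g$ vanish on the axis, and $\|\nabla^2g\|\le1/10$. Hence $\|\nabla g\|\le\|y\|/10$, and
$$0.45\|y\|^2\le f\le0.55\|y\|^2,\qquad\langle\nabla_yf,y\rangle\ge0.9\|y\|^2 .$$
So the axis is the set of minima, there are no other critical points, and Assumption 1(c) holds. Along the flow, $\|y(t)\|\le e^{-0.9t}\|y(0)\|$ and $|\dot x|\le\|y\|/10$. Thus the flow stays in $U$, and $u(t)=\Phi(u)+O(e^{-0.9t})$.

It remains to bound the derivatives of $\Phi$. The matrix $H=\nabla^2f(\Phi(u))$ annihilates the axis direction $e_1$, and it is at least $0.9I$ on the orthogonal complement. Also, $\nabla^2f(u(t))=H+O(e^{-0.9t})$. Consider any solution of
$$\dot J=-\nabla^2f(u(t))J+b(t),\qquad\|J(0)\|\le1,\quad b(t)=O(e^{-t/2}).$$
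Since $H\succeq0$, Grönwall's inequality gives $J=O(1)$. Variation of constants then shows that the $y$-component of $J$ is $O(e^{-t/2})$. Hence $\dot J=O(e^{-t/2})$.

First variations of the flow solve this equation with $b=0$. Second variations solve it with $b=-\nabla^3f(u(t))[J_1,J_2]$, where $J_1,J_2$ are first variations. This forcing is $O(e^{-t/2})$, because $J_1,J_2$ are multiples of $e_1$ up to $O(e^{-t/2})$, and $\nabla^3f[e_1,e_1]=\partial_x^2\nabla f$ vanishes on the axis.

The flow maps therefore converge to $\Phi$ in $C^2$, with absolute bounds. This proves (a) for a suitable absolute $M_0$. One more repetition shows that $\partial^2\Phi$ is Lipschitz, with a constant depending on $f$, so these losses also meet the qualitative assumption of AJS.

**Part (c).** The bumps vanish near the axis, so $\overline{\rm tr}(x,0)=(n+\operatorname{tr}\mathcal B(x,\gamma))/d$. Suppose that $u$ is flat and has position $x$. Then $\Phi(u)=(x',0)$ with $|x'-x|\le\epsilon\le\gamma$. Under either hypothesis of (c), Lemma 1(a) gives
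$$\|G(\Phi(u))\|=\frac1d\Big|\int\operatorname{tr}B'(x'+\gamma s)\,\psi(s)\,ds\Big|\ge\frac{3\gamma n}{d}>\gamma ,$$
which contradicts flatness. ∎
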